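\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\varepsilon_{\mathrm{error}}}
\newcommand{\de}{\delta_{\mathrm{error}}}
\newcommand{\tY}{\widetilde{Y}}

\title{Numerical Composition of Differential Privacy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gopi, Lee and Wutschitz~\cite{GLW21} on the accuracy and running time of their privacy accountant, for the same algorithm and with the same constants. The original proof develops a calculus of approximate couplings and carries the error through each stage of the algorithm. Ours compares the output with the true privacy loss in one step, by conditioning on a single event. The only estimates it needs are Hoeffding's inequality and a two-line consequence of the definition of differential privacy. With one more paragraph, it also shows that one of the theorem's two conditions on the truncation range can be deleted.
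\end{abstract}

\section{Introduction}

Differential privacy (DP) limits what the output of an algorithm can reveal about one person's data.

\begin{definition}[$(\eps,\delta)$-DP \cite{DMNS06,DKMMN06}]
Call two databases neighbors if they differ in one user. An algorithm $\cM$ is $(\eps,\delta)$-DP when $\Pr[\cM(D')\in E]\le e^\eps\Pr[\cM(D)\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

The tradeoff between the two parameters is recorded by the \emph{privacy curve} $\delta_\cM(\eps)$. A privacy accountant receives the curves of $k$ algorithms and estimates the curve of their composition. Each curve can be encoded by a \emph{privacy loss random variable} (PRV), and composition adds independent PRVs~\cite{DR16,SMM19}. Accounting is therefore a convolution problem. Meiser and Mohammadi~\cite{MM18} solved it on a grid, and Koskela, J\"alk\"o and Honkela~\cite{KJH20} brought in the Fast Fourier Transform (FFT).

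\paragraph{The PRV accountant}
Gopi, Lee and Wutschitz~\cite{GLW21} showed that about $\sqrt{k}$ grid points suffice when the composition has a good privacy guarantee. Their algorithm, \textsf{ComposePRV}, corrects the mean of each rounded PRV so that the rounding errors cancel. Their analysis introduces \emph{coupling approximation}, a relative of the Wasserstein distance, and reaches the main theorem through eleven auxiliary statements.\footnote{These are Lemmas 5.2--5.4, C.1, C.2 and C.5--C.7, Theorem C.3, Corollary C.8 and Proposition C.9. All numbering refers to the arXiv version of~\cite{GLW21}.}

\paragraph{Later work}
Ghazi, Kamath, Kumar and Manurangsi~\cite{GKKM22} obtained faster accountants for a broad class of algorithms by changing the grid between stages. They use the coupling calculus and the tail bound of~\cite{GLW21}, and recent applications such as~\cite{WBP26} also follow that analysis. Other discretizations and FFT accountants are studied in~\cite{DGKKM22,TL26,FS26}. We know of no earlier proof of the theorem of~\cite{GLW21} that avoids the coupling calculus.

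\subsection{Our Contributions}

Our main contribution is a one-page proof of the following result.

\begin{theorem}[\cite{GLW21}; informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $\cM$ be the adaptive composition of $\cM_1,\dots,\cM_k$, of which $b$ are distinct. Suppose that $\cM$ is $(\eps_{\mathrm{upper}},\de/4)$-DP and each $\cM_i$ is $(\eps_{\mathrm{upper}},\de/(8k))$-DP, where $\eps_{\mathrm{upper}}\ge 1\ge\ee$. Then \textsf{ComposePRV} finds the privacy curve of $\cM$, up to $\ee$ in $\eps$ and $\de$ in $\delta$, in time $O(bN\log N)$, where
\[
N=O\left(\frac{\eps_{\mathrm{upper}}\sqrt{k\log(12/\de)}}{\ee}\right).
\]
\end{theorem}

With the other parameters fixed, the time is $\tilde O(\sqrt k)$ for one algorithm composed with itself and $\tilde O(k^{1.5})$ in general. We then prove a strengthening, which the main proof does not use.

\begin{theorem}[Informal version of Theorem~\ref{thm:strong}]
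Theorem~\ref{thm:informal} holds without the assumption on the individual algorithms $\cM_i$.
\end{theorem}

\paragraph{Our Techniques}
The proof in~\cite{GLW21} moves from the true sum of the PRVs to a truncated sum, then to a rounded sum, and then to a circular sum. It builds a coupling for each move and glues them together. Three observations let us skip this chain.

\begin{enumerate}
\item \emph{Truncation needs no coupling.} The output is distributed as a fixed function of the true PRVs, conditioned on one event $A$. For $W\ge0$ we have $\E[W\mathbf 1_A]\le\E[W\mid A]$. This inequality points only one way, but applying it to a test function and to its complement gives both halves of the theorem. It replaces the maximal couplings, their triangle inequality, and the passage from couplings to curves.

\item \emph{The rounded sum needs no tail bound.} If the true sum is in range and the rounding error is small, then the circular sum does not wrap around. So each source of error is counted once. In~\cite{GLW21}, truncation and rounding are counted a second time to control wrap-around.

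\item \emph{The range is controlled by the definition of DP.} An event that is much likelier on one database than on its neighbor must be rare on both (Lemma~\ref{lem:rare}). This covers both tails. We need neither an integral formula for the curve in terms of tail probabilities nor the PRVs of the reversed pair.
\end{enumerate}

The algorithm, the use of Hoeffding's inequality on the rounding errors, and the idea of choosing the range from the privacy curve all belong to~\cite{GLW21}. Lemma~\ref{lem:rare} adapts the argument by which Kasiviswanathan and Smith pass from DP to pointwise indistinguishability~\cite[Lemma 3.3]{KS14}. Taking complements is the usual way to see that the L\'evy--Prokhorov distance is symmetric. The strengthening stops a sequence at its first large term, as in the classical maximal inequalities of Kolmogorov, L\'evy and Ottaviani. We have not found the resulting inequality (Lemma~\ref{lem:max}) in the literature.

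\section{DP Preliminaries}

In the next definition, a random variable may stand for its distribution.

\begin{definition}[Privacy curve of a pair]
For distributions $P,Q$ on a common space and $\eps\in\R$, put
\[
\delta(P\|Q)(\eps)=\sup_E\ \bigl(Q(E)-e^\eps P(E)\bigr).
\]
We call $P,Q$ \emph{$(\eps,\delta)$-indistinguishable} if $\delta(P\|Q)(\eps)\le\delta$ and $\delta(Q\|P)(\eps)\le\delta$.
\end{definition}

Thus $(\eps,\delta)$-DP says that the outputs on any two neighbors are $(\eps,\delta)$-indistinguishable. In an \emph{adaptive composition}, the algorithms run in turn on the same database, each sees the earlier outputs, and all outputs are released. Like~\cite{GLW21}, we quote the following theorem to identify the curve that is to be computed. It plays no part in bounding the numerical error.

\begin{theorem}[Composition theorem \cite{DRS19}, {\cite[Theorem 10]{ZDW22}}]\label{thm:comp}
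Fix $D,D'$. Suppose that $\delta(\cM_i(D)\|\cM_i(D'))\le\delta(P_i\|Q_i)$ on $\R$, for each $i$ and each value of the earlier outputs. Then the adaptive composition $\cM$ satisfies
\[
\delta(\cM(D)\|\cM(D'))\le\delta(P_1\times\dots\times P_k\,\|\,Q_1\times\dots\times Q_k)\quad\text{on }\R.
\]
\end{theorem}

Equality holds if each $\cM_i$ returns a fresh sample from $P_i$ on $D$ and from $Q_i$ on $D'$. We also use one textbook estimate.

\begin{theorem}[Hoeffding's inequality \cite{Hoe63}]
If $Z_1,\dots,Z_k$ are independent, have mean zero, and each lies in a fixed interval of length $h$, then $\Pr[|\sum_iZ_i|\ge a]\le2\exp(-2a^2/(kh^2))$ for all $a>0$.
\end{theorem}

\section{Privacy Loss Random Variables (PRVs)}\label{sec:prv}

\begin{definition}[PRVs \cite{GLW21}]
Random variables $X\in[-\infty,\infty)$ and $Y\in(-\infty,\infty]$ are a \emph{pair of PRVs} if $\Pr[Y\in E]=\E[e^X\mathbf 1_{X\in E}]$ for all Borel sets $E\subseteq\R$. The curve they represent is $\delta(X\|Y)$.
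\end{definition}

For any random variable $Z\in(-\infty,\infty]$, write
\[
\delta_Z(\eps)=\E[\phi_\eps(Z)],\qquad\text{where }\ \phi_\eps(z)=\max\{0,\,1-e^{\eps-z}\}.
\]
Note that $\phi_\eps(z)$ lies in $[0,1]$ and is a nondecreasing function of $z-\eps$.

Let $(X_i,Y_i)$ be the PRVs of $\cM_i$, taken independently for $i=1,\dots,k$, and let $Y=\sum_iY_i$. Let $P$ and $Q$ be the distributions of $(X_1,\dots,X_k)$ and $(Y_1,\dots,Y_k)$, and let $s(y)=\sum_iy_i$. On $\R^k$ we have $dQ=e^s\,dP$. Outside $\R^k$, the mass of $Q$ lies on $\{s=\infty\}$ and the mass of $P$ lies on $\{s=-\infty\}$. Hence, for every event $E$ and every real $a$,
\begin{equation}\label{eq:ratio}
Q(E)\ge e^aP(E)\ \text{ if }E\subseteq\{s\ge a\},\qquad
P(E)\ge e^aQ(E)\ \text{ if }E\subseteq\{s\le-a\}.
\end{equation}
In particular $Q(E)-e^\eps P(E)$ is largest for $E=\{s>\eps\}$, where it equals $\int_E(1-e^{\eps-s})\,dQ$. This gives the standard formula
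\begin{equation}\label{eq:curve}
\delta(P\|Q)=\delta_Y.
\end{equation}
Taking $k=1$ gives \eqref{eq:ratio} and \eqref{eq:curve} for each pair $(X_i,Y_i)$.

We keep two conventions of~\cite{GLW21}.
\begin{enumerate}
\item[(a)] The privacy curve of the composition is the curve supplied by Theorem~\ref{thm:comp}, that is, $\delta_\cM=\delta(P\|Q)$.
\item[(b)] The privacy guarantee of an algorithm applies to its PRVs in both orders. That is, for $\eps\ge0$ the pair $X_i,Y_i$ is $(\eps,\delta_{\cM_i}(\eps))$-indistinguishable and the pair $P,Q$ is $(\eps,\delta_\cM(\eps))$-indistinguishable.
\end{enumerate}
In~\cite{GLW21}, (b) is the first line of the proof of Lemma 5.4, which is applied there to each $\cM_i$ and to $\cM$. Appendix~\ref{app:orders} checks that (b) is automatic for exact privacy curves and that the theorem is false if it is omitted. The PRVs need not be symmetric or have densities.

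\section{Numerical composition of privacy curves}

We recall the algorithm of~\cite{GLW21}. It has a mesh size $h>0$ and a truncation parameter $L\in\frac h2+h\Z^{>0}$. The interval $(-L,L]$ splits into $N=2L/h$ bins $(jh-\frac h2,jh+\frac h2]$ with $j\in\Z$. Let $r(y)$ be the center of the bin containing $y$. Let $x\bmod 2L$ be the point of $x+2L\Z$ that lies in $(-L,L]$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm} \textsf{ComposePRV} \cite[Algorithms 1 and 2]{GLW21}
\begin{enumerate}
\item Let $Y_i^L$ be $Y_i$ conditioned on $Y_i\in(-L,L]$.
\item Let $\tY_i=r(Y_i^L)+\mu_i$, where $\mu_i=\E[Y_i^L-r(Y_i^L)]$.
\item Use the FFT to find the distribution of $\tY=(\tY_1+\dots+\tY_k)\bmod2L$, where the summands are independent.
\item Return this distribution and the curve $\delta_{\tY}$.
\end{enumerate}
\end{minipage}}
\end{center}

The input lists the distinct PRVs with their multiplicities. As in the original analysis, arithmetic is exact, and evaluating a CDF or a truncated mean $\E[Y_i^L]$ is treated as a basic operation.\footnote{The pseudocode in~\cite{GLW21} writes the conditioning as $|Y_i|\le L$, while its bins and its analysis use $(-L,L]$. We use the half-open interval throughout. The two differ only when there is an atom at $-L$.}

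\section{Error analysis}

We begin with the fact that strong evidence for either database is rare.

\begin{lemma}\label{lem:rare}
Let $P,Q$ be any $(t,\delta)$-indistinguishable distributions, with $t\ge0$. If events $U,V$ satisfy
\begin{equation}\label{eq:odds}
Q(U)\ge3e^tP(U)\qquad\text{and}\qquad P(V)\ge3e^tQ(V),
\end{equation}
then $Q(U\cup V)\le2\delta$ and, by symmetry, $P(U\cup V)\le 2\delta$.
\end{lemma}
\begin{proof}
From $Q(U)\le e^tP(U)+\delta\le\frac13Q(U)+\delta$ we get $Q(U)\le\frac32\delta$. From $3e^tQ(V)\le P(V)\le e^tQ(V)+\delta$ we get $Q(V)\le\frac12\delta$.
\end{proof}

This is all the preparation that the main theorem needs. We take $\de\le1$, since otherwise the error bound says nothing.

\begin{theorem}[{\cite[Theorem 5.5]{GLW21}}]\label{thm:main}
Fix $\ee>0$ and $0<\de\le1$. Let $\cM$ be the adaptive composition of $\cM_1,\dots,\cM_k$, with PRVs and privacy curves as in Section~\ref{sec:prv}. Run \textsf{ComposePRV} with
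\[
h=\frac{\ee}{\sqrt{\frac k2\log\frac{12}{\de}}}
\]
and with a truncation parameter $L\ge2+\ee$ for which
\begin{equation}\label{eq:L}
\sum_{i=1}^k\delta_{\cM_i}(L-2)\le\frac{\de}8\qquad\text{and}\qquad\delta_\cM(L-2-\ee)\le\frac{\de}4.
\end{equation}
Then for every $\eps\in\R$ the output satisfies
\begin{equation}\label{eq:main}
\delta_{\tY}(\eps+\ee)-\de\ \le\ \delta_Y(\eps)=\delta_\cM(\eps)\ \le\ \delta_{\tY}(\eps-\ee)+\de.
\end{equation}
If there are $b$ distinct algorithms among the $\cM_i$, the running time is $O(b\frac Lh\log\frac Lh)$.
\end{theorem}

\begin{proof}
The equality in \eqref{eq:main} is \eqref{eq:curve}. For the inequalities, sample $Y_1,\dots,Y_k$ once and consider the events
\[
A=\{Y_i\in(-L,L]\text{ for all }i\},\qquad B=\{|Y|<L-\ee\}.
\]
By \eqref{eq:ratio} and $e^2>3$, the events $U=\{s\ge t+2\}$ and $V=\{s\le-t-2\}$ satisfy \eqref{eq:odds}. Apply Lemma~\ref{lem:rare} in this way to each pair $X_i,Y_i$ with $t=L-2$, and to $P,Q$ with $t=L-2-\ee$. By \eqref{eq:L},
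\begin{equation}\label{eq:range}
\Pr[(A\cap B)^c]\le2\cdot\frac{\de}8+2\cdot\frac{\de}4=\frac34\de.
\end{equation}
In particular $\Pr[A]>0$, so the algorithm is well defined.

On $A$, define $R=\sum_i(r(Y_i)+\mu_i)$. Conditioned on $A$, the $Y_i$ are still independent and are distributed as the $Y_i^L$. So under this conditioning $R\bmod2L$ is distributed as $\tY$, and the terms $r(Y_i)+\mu_i-Y_i$ are independent, have mean zero, and lie in $[\mu_i-\frac h2,\mu_i+\frac h2]$. Hoeffding's inequality gives
\begin{equation}\label{eq:round}
\Pr\bigl[\,|R-Y|>\ee\bigm|A\,\bigr]\le2\exp\left(-\frac{2\ee^2}{kh^2}\right)=\frac{\de}6.
\end{equation}
Let $G$ be the event that $A$ and $B$ hold and $|R-Y|\le\ee$. By \eqref{eq:range} and \eqref{eq:round}, $\Pr[G^c]\le\de$. On $G$ we have $|R|<L$, so $R\bmod2L$ equals $R$ and is within $\ee$ of $Y$.

Now let $f,g$ be measurable functions with values in $[0,1]$ such that $f(y)\le g(z)$ whenever $|y-z|\le\ee$. Since $G\subseteq A$,
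\begin{equation}\label{eq:compare}
\E[f(Y)]-\Pr[G^c]\ \le\ \E[g(R\bmod2L)\,\mathbf 1_G]\ \le\ \E[g(R\bmod2L)\mid A]\ =\ \E[g(\tY)].
\end{equation}
The choice $(f,g)=(\phi_\eps,\ \phi_{\eps-\ee})$ gives the upper bound in \eqref{eq:main}. The choice $(f,g)=(1-\phi_\eps,\ 1-\phi_{\eps+\ee})$ gives the lower bound.

\emph{Running time.} Index the $N$ bin probabilities of each $Y_i^L$ by $j\in\Z/N\Z$. Because $Nh=2L$, entry $j$ of the cyclic convolution of these $k$ vectors is the mass of $\tY$ at $(jh+\sum_i\mu_i)\bmod2L$. To compute it, transform the $b$ distinct vectors, raise each entrywise to its multiplicity, multiply, and transform back. The transforms cost $O(bN\log N)$ for any length $N$~\cite{Blu70}. Repeated squaring costs $O(bN\log(2k))$, which is of no larger order since $N\ge\sqrt k$. Finally, if $w_z$ is the mass of $\tY$ at $z$, then
\[
\delta_{\tY}(\eps)=\sum_{z>\eps}w_z-e^\eps\sum_{z>\eps}w_ze^{-z}.
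\]
So two tables of suffix sums, built in time $O(N)$, describe the whole curve.
\end{proof}

\begin{remark}
Convention (b) was used only to obtain \eqref{eq:range}. Hence the two bounds on $\delta_Y$ hold for arbitrary pairs of PRVs, provided that each curve in \eqref{eq:L} is read as the maximum over the two orders of its pair.
\end{remark}

\subsection{Removing the condition on the individual algorithms}

The proof of the theorem of~\cite{GLW21} is now complete. It applied Lemma~\ref{lem:rare} only to tail events. A different choice of events shows that the privacy of the composition alone keeps all $k+1$ variables in range.

\begin{lemma}\label{lem:max}
Suppose that the product distributions $P,Q$ of Section~\ref{sec:prv} are $(t,\delta)$-indistinguishable, with $t\ge0$ and $\delta\le\frac14$. Then
\[
\Pr\bigl[\max\{|Y_1|,\dots,|Y_k|,|Y|\}\ge t+2\bigr]\le2\delta.
\]
\end{lemma}
\begin{proof}
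Given a vector $y$, read the list $y_1,\dots,y_k,s(y)$ in order and stop at the first entry of absolute value at least $t+2$. Let $U_j$ be the event that we stop at entry $j$ and it is positive, and $V_j$ the event that we stop there and it is negative. These events are disjoint, so \eqref{eq:odds} passes from pairs $(U_j,V_j)$ to their unions. By Lemma~\ref{lem:rare}, it suffices to prove \eqref{eq:odds} for each pair.

For $j=k+1$ this follows from \eqref{eq:ratio}. For $j\le k$ we use induction. Lemma~\ref{lem:rare}, applied to $\bigcup_{i<j}U_i$ and $\bigcup_{i<j}V_i$, shows that we reach entry $j$ with probability at least $1-2\delta\ge\frac12$ under both $P$ and $Q$. Entry $j$ is independent of the earlier ones, and $e^2/2>3$. Therefore
\begin{align*}
Q(U_j)&\ge\tfrac12\Pr[Y_j\ge t+2]\ge\tfrac12e^{t+2}\Pr[X_j\ge t+2]\ge3e^tP(U_j),\\
P(V_j)&\ge\tfrac12\Pr[X_j\le-t-2]\ge\tfrac12e^{t+2}\Pr[Y_j\le-t-2]\ge3e^tQ(V_j).\qedhere
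\end{align*}
\end{proof}

\begin{theorem}\label{thm:strong}
Theorem~\ref{thm:main} holds without the first condition in \eqref{eq:L}, and with $\frac23\de$ in place of $\de$ in \eqref{eq:main}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:max} with $t=L-2-\ee$ and $\delta=\de/4$ gives $\Pr[(A\cap B)^c]\le\de/2$. Use this in place of \eqref{eq:range}. Then $\Pr[G^c]\le\de/2+\de/6=\frac23\de$ in \eqref{eq:compare}.
\end{proof}

\appendix

\section{The two orders of a pair of PRVs}\label{app:orders}

This appendix discusses convention (b) of Section~\ref{sec:prv}. None of the proofs above depends on it.

\paragraph{The convention holds for exact curves}
Suppose that $\delta(X_i\|Y_i)$ equals, on all of $\R$, the supremum of $\delta(\cM_i(D)\|\cM_i(D'))$ over neighbors and earlier outputs. Replacing an event by its complement shows that any two distributions $P',Q'$ satisfy
\[
\delta(Q'\|P')(\eps)=1-e^\eps+e^\eps\,\delta(P'\|Q')(-\eps).
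\]
So $\delta(Y_i\|X_i)$ is the same supremum with $D$ and $D'$ exchanged. The neighbor relation is symmetric, and hence $\delta(Y_i\|X_i)=\delta(X_i\|Y_i)$. Now apply Theorem~\ref{thm:comp} to algorithms that return $Y_i$ on $D$ and $X_i$ on $D'$. This gives $\delta(Q\|P)\le\delta(P\|Q)$, so (b) holds.

\paragraph{The convention cannot be omitted}
It is not enough to ask only that $\delta_{Y_i}=\delta_{\cM_i}$ on $[0,\infty)$. Take $k=1$ and let $\cM_1$ be binary randomized response with parameter $1$. Its privacy loss is $1$ with probability $\frac e{1+e}$ and $-1$ otherwise. Let $Y$ instead equal $1$ with probability $\frac e{1+e}$, equal $-5$ with probability $p=10^{-3}$, and equal $0$ otherwise. Since
\[
\E[e^{-Y}]\le\frac2{1+e}+pe^5<1,
\]
the variable $Y$ belongs to a pair of PRVs, in which $X$ has its remaining mass at $-\infty$.

On $[0,\infty)$ the curve $\delta_Y$ depends only on the positive part of $Y$. So it agrees there with $\delta_{\cM_1}$, and it vanishes on $[1,\infty)$. Thus \eqref{eq:L} holds whenever $\ee\le1$ and $L\in[4,5)$. For such $L$, truncation deletes the atom at $-5$ and multiplies the other masses by $1/(1-p)$. As $\ee,\de\to0$ we have $h\to0$, and therefore
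\[
\delta_{\tY}(\ee)-\de\ \longrightarrow\ \frac{\delta_Y(0)}{1-p}\ >\ \delta_Y(0).
\]
So the lower bound in \eqref{eq:main} fails at $\eps=0$ once the error parameters are small enough.

\end{document}
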